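# Stationary Streams of Bridged Constrained Codewords: The Cost of Removing Cyclostationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-length constrained codes, such as lexicographically-ordered constrained (LOCO) codes and asymmetric LOCO (A-LOCO) codes, are written as codewords separated by bridging patterns. The resulting signal is cyclostationary, and its spectrum may contain discrete lines. We ask how much redundancy it takes to remove these effects exactly. In our model, codewords are independent and uniform over a codebook, and each bridging pattern is determined by the two adjacent codewords. The constraint may be any mixing binary constraint of finite type that allows a single bit to be flipped in some context. For a block of $n$ bits, we show that a bounded number of redundant bits removes every line away from DC. We then determine, up to an additive constant, the minimum redundancy of a wide-sense stationary stream in terms of the maxentropic auto-covariance. For the LOCO and A-LOCO constraints, this minimum is $\kappa\log_2 n+O(1)$, with $\kappa$ given by a closed formula. In particular, $\kappa=1/2$ when $010$ and $101$ are forbidden, and $\kappa=1/3$ when only $101$ is forbidden. Strict stationarity is impossible at any positive rate once a pattern is forbidden. The upper bounds are existence results for large $n$.

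**Index Terms.** Constrained codes, cyclostationarity, bridging, power spectra, redundancy, LOCO codes.

## I. Introduction

Shannon showed that the capacity of a constrained channel is the logarithm of an eigenvalue and is attained by a Markov source [1]. Block codes approach this capacity by encoding messages separately and inserting a few merging, or bridging, bits between codewords [2], [3]. LOCO codes [4] and A-LOCO codes [5] have this architecture. Writing $\mathbf y^r$ for $r$ copies of $y$, they respectively forbid the patterns in
$$\mathcal S_x=\{0\mathbf 1^r0,\ 1\mathbf 0^r1:1\le r\le x\}\quad\text{and}\quad\mathcal A_x=\{1\mathbf 0^r1:1\le r\le x\}.$$
The first set limits interference in magnetic recording, and the second limits it in Flash memory.

The spectra of coded signals have long been studied, both for block codes [6] and for run-length-limited (RLL) sequences [7], [8]. The work closest to ours is that of Centers, Tan, Hareedy, and Calderbank [9], who computed the spectra of LOCO and A-LOCO codes. A central difficulty there is cyclostationarity: the statistics of the stream depend on the position within the block. They handle it by averaging over that position, and they find that A-LOCO codes spend power on lines at multiples of the block frequency.

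Such averaging corresponds to a random time origin [10], and it does not change the written signal. The block period can still be read from second-order statistics, which is the basis of cyclic feature detection [11]. It is therefore natural to ask whether the codebook and the bridging can be chosen so that there is nothing to average, and at what cost. We are not aware of earlier work on this question.

In this paper, we answer it for independent, uniformly chosen codewords joined by bridges that depend only on the two adjacent codewords. The constraint is assumed to satisfy Definition 1, which covers every $\mathcal S_x$ and $\mathcal A_x$. Redundancy is measured against capacity, over a period of $n$ bits.

1. Removing all lines away from DC costs $O(1)$ bits (Theorem 3).
2. Wide-sense stationarity costs $g^*(n)\log_2\lambda+O(1)$ bits (Theorem 4). Here $\log_2\lambda$ is the capacity, and $g^*(n)$ is the first lag beyond which the maxentropic auto-covariance has energy at most $1/n$. For $\mathcal S_x$ and $\mathcal A_x$, the cost is $\kappa\log_2n+O(1)$ with an explicit $\kappa$ (Theorem 5).
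3. Strict stationarity is impossible at a positive rate if any pattern is forbidden (Theorem 2).

Our codebooks have exactly prescribed moments, so they resemble orthogonal arrays. Kuperberg, Lovett, and Peled [12] give a general existence theorem for such objects. Their main theorem assumes a transitive symmetry group, which we do not have. We use random selection followed by local repairs instead. We must also control moments that involve the bridges, some of which are nonlinear in the bridging rule.

Section II sets up the model, and Section III proves the lower bounds. Section IV generates sets of words with exact statistics. Section V assembles the codes and evaluates their redundancy for the A-LOCO and LOCO constraints. Section VI concludes.

## II. Bridged Constrained Codes With NRZ Signaling

Fix a finite set of forbidden binary patterns. A word is *valid* if it occurs in a bi-infinite sequence that avoids them. Let $\mathcal W_k$ be the set of valid words of length $k$.

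**Definition 1.** Throughout the paper, a *constraint* is such a set of patterns for which some integer $d\ge1$ has the following properties.

- (C1) Every forbidden pattern has length at most $d+1$.
- (C2) For all valid $w,w'$ and all $t\ge d$, some word $z$ of length $t$ makes $wzw'$ valid.
- (C3) There are words $u,v$ of length $d$ such that $u0v$ and $u1v$ are both valid.

These properties persist when $d$ is increased. By (C1), two valid words that overlap in at least $d$ bits *glue* to form a valid word.

For $\mathcal S_x$ and $\mathcal A_x$, take $d=2x$, $u=\mathbf 0^d$, and $v=\mathbf 1^d$. Property (C2) follows by prolonging the last run of $w$ and the first run of $w'$. In these cases $\mathcal W_m$ is the LOCO or A-LOCO codebook of length $m$.

Logarithms have base 2. The letters $c,C$ denote positive constants that depend only on the constraint and $d$, and they may change between occurrences. The same applies to the constants in $O(\cdot)$ and $\Theta(\cdot)$.

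By (C2), the transition diagram on $\mathcal W_d$ is primitive. Let $\lambda>1$ be its Perron eigenvalue, and let $\mu$ be the stationary maxentropic Markov chain on it [1], [13]. Define
$$p=\mathbb E_\mu[X_0],\qquad K(k)=\operatorname{Cov}_\mu(X_0,X_k),\qquad T(g)=\sum_{k>g}K(k)^2,$$
$$g^*(n)=\min\{g\ge0:\ nT(g)\le1\}.$$
For some $\theta\in(0,1)$, the following facts hold.

- (F1) $c\lambda^{-k}\le\mu(w)\le C\lambda^{-k}$ for all $w\in\mathcal W_k$.
- (F2) If $|\phi|\le1$ and $\phi$ depends only on positions at least $i+t$, where $t\ge0$, then $\big|\mathbb E_\mu[\phi\mid X_j,\ j\le i]-\mathbb E_\mu[\phi]\big|\le C\theta^t$.
- (F3) A nonempty subset of $\mathcal W_k$ defined by prescribing a bounded number of bits has at least $c\lambda^k$ elements.
- (F4) $T(g+t)\le C\theta^tT(g)$ for all $g,t\ge0$. In particular, $g^*(n)=O(\log n)$.

Facts (F1) and (F2) are standard consequences of the Perron–Frobenius theorem. For (F3), prescribe the entire state at each of the given positions, in agreement with one valid sequence. The resulting probability is a stationary probability times boundedly many positive entries of powers of the transition matrix. Such entries are bounded below, since the powers converge to a positive matrix. Now apply (F1).

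For (F4), the Cayley–Hamilton theorem gives a linear recurrence for $K(1),K(2),\dots$, of some order $h$, whose roots lie inside the unit circle. Hence $K(k+t)^2\le C\theta^t\sum_{i=0}^{h-1}K(k+i)^2$. Summing over $k>g$ gives the claim.

**Definition 2.** A *bridged code* with codeword length $m$, bridging length $g$, and period $n=m+g$ consists of a codebook $\mathcal C\subseteq\mathcal W_m$ of size $M$ and a map $b:\mathcal C^2\to\{0,1\}^g$. We require every sequence
$$\cdots\,w^{(0)}\ b(w^{(0)},w^{(1)})\ w^{(1)}\ b(w^{(1)},w^{(2)})\cdots,\qquad w^{(i)}\in\mathcal C,$$
to satisfy the constraint. The *stream* $\{X_i\}$ is this sequence with independent uniform codewords, where $w^{(0)}$ occupies positions $1,\dots,m$. The *redundancy* is
$$r=n\log\lambda-\log M.$$

Non-return-to-zero (NRZ) signaling gives the levels $Y_i=2X_i-1$. The spectrum of $\{Y_i\}$ has a line of power
$$\Big|\frac1n\sum_{i=1}^n\mathbb E[Y_i]\,e^{-2\pi\mathrm i\,ai/n}\Big|^2$$
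at frequency $a/n$, for $0\le a<n$ (see [6], [9]). All lines with $a\ne0$ vanish exactly when $\mathbb E[X_i]$ is constant, and we then call the code *line-free*. The code is *wide-sense stationary* (WSS) if, in addition, $\mathbb E[X_iX_{i+t}]$ depends only on $t$.

**Example 1.** The A-LOCO bridge in [5], [9] is $\mathbf 1^x$ when both neighboring bits are $1$, and $\mathbf 0^x$ otherwise. A constant mean $q$ would satisfy $q=q^2$. Thus no codebook with $M\ge2$ is line-free under this bridging.

The LOCO bridge in [9] consists of no-writing symbols of level $0$. It makes $\mathbb E[Y_i^2]$ nonconstant, as would any use of that symbol in a bridge. Restricting to binary bridges therefore loses nothing for wide-sense stationarity.

## III. Deriving Lower Bounds for Stationary Streams

In a WSS stream, the covariance at a lag that jumps over a bridge must vanish. It must then vanish inside the codewords as well, which costs entropy. The proof below uses the link between concentration and divergence developed by Marton [14].

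**Theorem 1.** *Every bridged code has $r\ge g\log\lambda-C$. There is a constant $t_0$ such that every WSS bridged code with $m\ge2(g+t_0)$ has*
$$r\ge g\log\lambda+c\,nT(g)-C.\tag{1}$$

*Proof.* Let $\nu$ be uniform on $\mathcal C$, and let $\Delta\ge0$ be its Kullback–Leibler divergence from $\mu$ on $\mathcal W_m$. By (F1),
$$r=g\log\lambda+\Delta+O(1),\tag{2}$$
which gives the first claim.

Set $Z_i=X_i-p$. Let $F$ be either $\sum_{i=1}^mZ_i$ or $\sum_{i=1}^{m-k}Z_iZ_{i+k}$, and reveal $X_1,\dots,X_m$ in order under $\mu$. By (F2), revealing $X_t$ changes the conditional mean of $Z_iZ_{i+k}$ by $O(\theta^{i-t})$ if $t\le i$, and by $O(\theta^{i+k-t})$ if $i<t\le i+k$. Otherwise it does not change it. The same reasoning applies to $Z_i$.

The Doob martingale of $F$ therefore has increments bounded uniformly in $k$ and $m$. Hoeffding's lemma gives $\mathbb E_\mu[2^{s(F-\mathbb E_\mu F)}]\le2^{Cms^2}$ for every real $s$. The variational inequality for divergence then gives $s(\mathbb E_\nu F-\mathbb E_\mu F)\le\Delta+Cms^2$. Optimizing over $s$,
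$$(\mathbb E_\nu F-\mathbb E_\mu F)^2\le Cm\Delta.\tag{3}$$

By (F4), choose $t_0$ so that $T(g+t_0)\le T(g)/2$ for all $g$. Some $k\in(g,g+t_0]$ then has $K(k)^2\ge T(g)/(2t_0)$. Let $q$ be the mean of the stream. Positions $m$ and $m+k$ lie in different codewords, so wide-sense stationarity forces $\mathbb E[Z_iZ_{i+k}]=(q-p)^2$ for every $i$. Since $m-k\ge m/2$, the two instances of (3) give
$$(q-p)^2\le C\Delta/m,\qquad\big(K(k)-(q-p)^2\big)^2\le C\Delta/m.$$
As $|q-p|\le1$, it follows that $K(k)^2\le C\Delta/m$. Hence $\Delta\ge c\,nT(g)$, and (2) gives (1). ∎

**Theorem 2.** *If the stream of a bridged code with $M\ge2$ is strictly stationary, then $g=0$ and $\mathcal C=\{0,1\}^m$. In particular, no pattern is forbidden.*

*Proof.* The entropy of $X_1,\dots,X_{m+jn}$ is $(j+1)\log M$. By stationarity, the numbers $H(X_{t+1}\mid X_1,\dots,X_t)$ are nonincreasing in $t$. They have the same sum over each interval $m+jn\le t<m+(j+1)n$, so they are constant for $t\ge m$. Thus the stream is Markov of order $m$.

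Its sliding windows of length $m$ form a Markov chain on $\mathcal C$. Let $\mathbf A$ be the $0$–$1$ matrix of transitions with positive probability. Paths of length $n$ correspond to words of length $m+n$ with positive probability, which are exactly the words $w\,b(w,w')\,w'$. So $\mathbf A^n$ is the all-one matrix.

We finish with a standard argument for this matrix equation (compare [15]). Since $\mathbf A$ commutes with the all-one matrix, its rows have a common sum $\delta$, and $\delta^n=M$. A binary window has at most two successors, so $\delta=2$. Then $2^n=M\le2^m$, which proves the claim. ∎

## IV. Generation Method for Codebooks With Exact Statistics

Put $L=3d$, and let $k>2L$. The *head* and *tail* of a word in $\mathcal W_k$ are its first and last $L$ bits. The other positions are *interior*. A *window* consists of $L+1$ consecutive positions. Two positions are *far* if they differ by more than $L$, so that no window contains both.

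Position $i$ is *free* in $w$ if the $d$ bits before it spell $u$ and the $d$ bits after it spell $v$, as far as those positions lie in $w$. By gluing, flipping a free bit preserves validity. The flip does not affect whether a position far from $i$ is free. By (C2) and (F3), any two far positions are both free in a fraction at least $c$ of $\mathcal W_k$. An *$i$-twin* is a pair of words that differ exactly at position $i$.

Let $\Phi(w)$ be the vector of the following statistics:

- (a) the indicator of each possible pair (head, tail);
- (b) the indicator of each word of $\mathcal W_{L+1}$ in each window;
- (c) the products $w_iw_j$ for far pairs $i<j$ with at least one interior position.

A distribution $\pi$ on $\mathcal W_{L+1}$ is *shift-invariant* if its first $L$ bits and its last $L$ bits have the same distribution, which we also denote by $\pi$. Given such a $\pi$ and numbers $R(t)$ for $t>L$, the *target* $\tau$ assigns

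- $\pi(s)\pi(s')$ to the pair $(s,s')$ in (a);
- $\pi(e)$ to the word $e$ in (b);
- $R(j-i)$ to the pair $(i,j)$ in (c).

### A. From a Distribution to a Set of Words

**Lemma 1.** *There are constants $\gamma>0$ and $k_0$ with the following property. Let $k\ge k_0$, and let $\tau$ be a target. Let $B,M$ be positive integers such that $\gamma B\lambda^k\le M\le2\gamma B\lambda^k$ and $M\tau$ is an integer vector. Suppose a distribution $\nu$ on $\mathcal W_k$ satisfies*
$$\mu/2\le\nu\le2\mu,\qquad\|\mathbb E_\nu\Phi-\tau\|_\infty\le k^{-9}.$$
*Then there is a multiset of $M$ words of $\mathcal W_k$, with multiplicities at most $B$, such that:*

1. *The average of $\Phi$ over the multiset is exactly $\tau$.*
2. *Every event prescribing the head, the tail, and one further bit has frequency within $k^{-4}$ of its probability under $\nu$.*
3. *If an interior position $i$ is free in some word with head $s$ and tail $s'$, then the multiset contains at least $cM$ disjoint $i$-twins with that head and tail.*

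*Proof.* Select each element $(w,t)$ of $\mathcal W_k\times\{1,\dots,B\}$ independently with probability $M\nu(w)/B$. By (F1), we can fix $\gamma$ so that these probabilities lie in $[c,1/2]$. We repair the selection with three types of moves.

- *Type 1.* Given a head and a tail, insert or delete an element having them.
- *Type 2.* Take a location and distinct valid words $y,y'$ of length $2L+d+1$ that agree in their first $L$ and last $L$ bits. Replace a selected word containing $y$ at that location by the word with $y'$ in its place.
- *Type 3.* Given a pair $(i,j)$ in (c), take four words $w^{00},w^{01},w^{10},w^{11}$ that agree outside $i,j$ and have the indicated bits there. Replace $w^{01},w^{10}$ by $w^{00},w^{11}$, or conversely.

Counting the two directions separately, there are $O(k^2)$ specifications of moves. By (F3), each specification has at least $cM$ pairwise disjoint *sites*, meaning sets of one, two, or four elements on which it could act. A site is *ready* if the elements to be removed are selected and those to be inserted are not. Disjoint sites are ready independently, each with probability at least $c$.

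By Hoeffding's inequality, a sum of $O(M)$ independent indicators is within $M^{2/3}$ of its mean, except with probability $2\exp(-cM^{1/3})$. For large $k$, we have $M^{2/3}\le k^{-9}M$. A union bound gives a selection with these properties:

- the totals of $\Phi$, and the counts in part 2, are within $k^{-9}M$ of their means;
- part 3 holds;
- every specification has at least $cM$ ready sites.

One move spoils at most four sites of each specification and at most four twins of each family. Thus, for large $k$, any sequence of $O(k^{-5}M)$ specifications can be carried out, even if it is chosen adaptively, and parts 2 and 3 will hold afterward. It remains to reach the totals $M\tau$ with that many moves.

*Correcting (a).* This takes $O(k^{-9}M)$ moves of Type 1. The selection then has exactly $M$ elements, and all errors are still $O(k^{-9}M)$.

*Correcting (b).* A Type 2 move preserves (a), and its effect on (b) depends only on its specification. We write the required correction $\xi$ as a sum of such effects.

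View words as paths in the trellis whose vertices are the blocks of $L$ bits at each location and whose edges are the windows. Since $\pi$ is shift-invariant and (a) is exact, $\xi$ is a signed integer flow with zero net flow at every vertex, including the sources and sinks. Choose a list $\mathcal P$ of $O(k^{-8}M)$ valid words that covers each edge at least $\|\xi\|_\infty$ times. Adding $\xi$ to its edge counts gives a nonnegative integer flow, which decomposes into a list $\mathcal P'$ of paths. The two lists have the same multiset of heads and the same multiset of tails.

Fix a valid word $z$ of length $k-2L-2d\ge L$. By (C2), choose connectors $y_s,y'_{s'}$ of length $d$ such that each *standard word* $s\,y_s\,z\,y'_{s'}\,s'$ is valid. The edge counts of this word are a function of $s$ plus a function of $s'$. Hence $\mathcal P$ and $\mathcal P'$ have equal edge counts once each of their words is replaced by the standard word with the same head and tail.

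Any two words $w,w'$ with the same head and tail are connected by $O(k)$ replacements of Type 2. Indeed, for $L\le t\le k-L-d$, (C2) gives a valid word agreeing with $w'$ through position $t$ and with $w$ after position $t+d$. List these words in order between $w$ and $w'$. Consecutive words then differ only within $d+1$ consecutive interior positions.

Consequently $\xi$ is a sum of $O(k^{-7}M)$ effects of Type 2. We perform moves with those specifications.

*Correcting (c).* Each remaining error is $O(k^{-7}M)$. A Type 3 move changes the total of $w_iw_j$ by $\pm1$. It preserves the total of every function that ignores position $i$ or position $j$, and this includes every other coordinate of $\Phi$. So $O(k^{-5}M)$ such moves finish the repair. ∎

### B. Removing Long-Range Correlations

We next erase all covariances beyond lag $g$ while changing each probability by at most a factor of two. The proof uses a duality argument familiar from lacunary Fourier series [16]. It also uses Bonami's inequality [17, Ch. 9], which states that a polynomial $F$ of degree at most two in independent uniform signs has $\|F\|_4\le3\|F\|_2$. By Hölder's inequality, this implies
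$$\|F\|_2\le9\|F\|_1.\tag{4}$$

**Lemma 2.** *There are constants $\varepsilon>0$ and $g_1\ge L$ with the following property. If $g\ge g_1$, $m>2L$, and $mT(g)\le\varepsilon$, then some distribution $\nu$ on $\mathcal W_m$ with $\mu/2\le\nu\le2\mu$ satisfies:*

1. *$\mathbb E_\nu[w_iw_j]=p^2$ for the pairs in (c) with $j-i>g$. All other coordinates of $\Phi$ have the same mean as under $\mu$.*
2. *For every function $\phi$ of the head and tail with $|\phi|\le1$,*
$$\sum_{i\ \mathrm{interior}}\big|\mathbb E_\nu[\phi w_i]-\mathbb E_\mu[\phi w_i]\big|\le C\theta^g.$$

*Proof.* Let $U$ be uniform on $\mathcal W_m$. Put $e_{ij}=-K(j-i)$ if $j-i>g$, and $e_{ij}=0$ otherwise. Let $V$ be the span of all functions of a single window, all functions $\phi$ of the head and tail, and all products $\phi w_i$. Consider
$$F=F_0+\sum a_{ij}w_iw_j,\qquad F_0\in V,$$
where the sum is over far pairs of interior positions. We claim that
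$$\mathbb E_U|F|\ge c\|a\|_2.\tag{5}$$

Assume $a\ne0$. Mark each interior position independently with probability $1/2$. Let $S$ consist of the marked positions that have no other mark within distance $L$. Its elements are pairwise far, and it contains any given far interior pair with probability at least $2^{-4L-2}$.

Fix $S$, and let $S(w)$ be the set of positions of $S$ that are free in $w$. Flipping these positions preserves $S(w)$ and partitions $\mathcal W_m$ into cubes. On each cube $F_0$ is affine, because each generator of $V$ involves at most one position of $S$. In the signs $2w_i-1$, the quadratic coefficients of $F$ are therefore $a_{ij}/4$. Put $Z=\sum_{i,j\in S(w)}a_{ij}^2$. By (4), the average of $|F|$ over the cube is at least
$$\frac{\sqrt Z}{36}\ge\frac{Z}{36\|a\|_2}.$$
Averaging over $w$ and $S$ gives $\mathbb E[Z]\ge c\|a\|_2^2$, which proves (5).

By (5), the functional $F\mapsto\sum a_{ij}e_{ij}$ is well defined on a subspace of $L^1(U)$ and has norm at most $C\sqrt{mT(g)}$. The Hahn–Banach theorem represents it by a function $h_1$ with $\|h_1\|_\infty\le C\sqrt{mT(g)}$. This function is orthogonal to $V$, and $\mathbb E_U[h_1w_iw_j]=e_{ij}$ for far interior pairs.

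For a far pair with exactly one interior position, define
$$\psi_{ij}(w)=\frac{4(-1)^{w_i+w_j}\,\mathbb 1[i,j\text{ free in }w]}{U(i,j\text{ free})}.$$
This function is bounded and satisfies $\mathbb E_U[\psi_{ij}w_iw_j]=1$. It is orthogonal to every function that ignores $i$ or $j$. Let $h_2=\sum e_{ij}\psi_{ij}$, summed over these pairs. There are only $2L$ non-interior positions, so (F2) gives $\sum|e_{ij}|\le C\theta^g$ for this sum.

Set $\nu=\mu+(h_1+h_2)U$. Its total mass is one, and part 1 follows from the orthogonality relations. By (F1), $\mu/2\le\nu\le2\mu$ when $\varepsilon$ is small and $g_1$ is large. In part 2, $h_1$ contributes nothing, and each $\psi_{ij}$ contributes only to the term indexed by its own interior position. This gives the stated bound. ∎

## V. Minimum Redundancy of Stationary Finite-Length Codes

### A. Removing the Spectral Lines

A *junction* is a word of length $g+2L$ consisting of the tail of a codeword, the following bridge, and the head of the next codeword. We apply Lemma 1 once to the codewords and once to the junctions.

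**Theorem 3.** *Fix a constraint as in Definition 1 and an integer $\ell\ge1$. For all large $n$, there is a bridged code of period $n$, with $M$ a power of two and $r=O_\ell(1)$, in which the distribution of $(X_{i+1},\dots,X_{i+\ell})$ does not depend on $i$. In particular, the code is line-free.*

*Proof.* Increase $d$ so that $L\ge\ell$. Let $g$ be a large constant, and let $m=n-g$.

*Step 1: The target.* Let $Q$ be a power of two in $[n^{10},2n^{10})$. Consider integer vectors on $\mathcal W_{L+1}$ whose two marginals on $\mathcal W_L$ agree. One of them has sum $1$. To obtain it, subtract the window counts of valid periodic sequences with periods $2d+1$ and $2d$, which exist by (C2).

The vectors with sum $Q$ therefore form a translate of a fixed full-rank lattice in the corresponding affine space. Taking one that is nearest to $Q\mu$ gives a shift-invariant distribution $\pi=\mu+O(1/Q)$ with $Q\pi$ integral. Let $q=p+O(1/Q)$ be the mean of a bit under $\pi$.

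For $t\le L$, put $R(t)=\mathbb E_\pi[w_1w_{1+t}]$. For $t>L$, let $R(t)$ be a multiple of $1/Q$ nearest to $p^2+K(t)$.

*Step 2: The codewords.* Let $M$ be a power of two in $[\gamma\lambda^m,2\gamma\lambda^m]$. Apply Lemma 1 with $k=m$, $B=1$, and $\nu=\mu$. Its hypotheses hold for large $n$, because the error is $O(\theta^m+1/Q)$ and $Q^2$ divides $M$. We obtain a set $\mathcal C$.

*Step 3: The junctions.* Apply Lemma 1 with $k=g+2L$, $B=\lceil Q^2/\gamma\rceil$, and $\nu=\mu$, taking the size to be a power of two $J$ in the allowed range. The error $O(\theta^g+1/Q)$ is below $k^{-9}$ when $g$, and then $n$, is large. We obtain a multiset $\mathcal J$ whose size $J$ is polynomial in $n$. Let $\mathcal J_{s,s'}$ consist of its members that begin with $s$ and end with $s'$.

*Step 4: The labels.* Let $N$ be a power of two in $[n^4J,2n^4J)$. For large $n$, $N^2$ divides $M$. A *label* is a pair $(s,a)$ with $s\in\mathcal W_L$ and $1\le a\le N\pi(s)$, so there are $N$ labels.

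Give each codeword with head $s$ and tail $s'$ a left label $(s,a)$ and a right label $(s',a')$. There are $M\pi(s)\pi(s')$ such codewords, so we can arrange that every pair of labels is used exactly $M/N^2$ times. The two labels of a uniform codeword are then independent and uniform.

*Step 5: The bridges.* Fix $s,s'$, and list $\mathcal J_{s,s'}$ as $z_0,\dots,z_{t-1}$, where $t=J\pi(s)\pi(s')$. Between a right label $(s,a)$ and a following left label $(s',a')$, use the junction
$$z_{(a+a')\bmod t}\quad\text{if }a\le t\lfloor N\pi(s)/t\rfloor\text{ and }a'\le t\lfloor N\pi(s')/t\rfloor.\tag{6}$$
The number of remaining pairs $(a,a')$ is a multiple of $t$. Distribute the members of the list equally among them.

By gluing, this defines a bridged code. Every member of $\mathcal J$ is used for $N^2/J$ pairs of labels, so the junctions of the stream are independent and uniform on $\mathcal J$. Each window of the stream lies in a codeword or in a junction, and therefore has distribution $\pi$. Finally,
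$$r\le g\log\lambda+\log(1/\gamma),\tag{7}$$
which is bounded. ∎

### B. Removing Second-Order Cyclostationarity

**Theorem 4.** *For every constraint as in Definition 1, the minimum redundancy of a WSS bridged code of period $n$ is*
$$g^*(n)\log\lambda+O(1)\qquad(n\to\infty).$$
*The upper bound is attained with $M$ a power of two.*

*Proof of the lower bound.* Write $g^*=g^*(n)$. If $g\ge g^*$, use the first claim of Theorem 1. Otherwise, put $t=g^*-1-g\ge0$. By (F4),
$$1<nT(g^*-1)\le C\theta^tnT(g).$$
Since $g=O(\log n)$, inequality (1) applies for large $n$. It gives
$$r\ge g^*\log\lambda-(t+1)\log\lambda+c\theta^{-t}-C\ge g^*\log\lambda-O(1).$$

*Proof of the upper bound.* Let $g=g^*+g_0$. We choose the constant $g_0$ large, and then take $n$ large. The constants below do not depend on $g_0$. By (F4), Lemma 2 applies and gives a distribution $\nu$.

Repeat Steps 1–5 with two changes: put $R(t)=q^2$ for $t>g$, and use this $\nu$ in Step 2. The error bounds in Steps 2 and 3 still hold, and so does (7). We specify the order of the lists and the assignment of labels below. Our goal is
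$$\mathbb E[X_iX_j]=R(|j-i|)\quad\text{for all }i,j.\tag{8}$$

By Lemma 1, (8) holds for two positions in one codeword or in one junction. It also holds, by independence, for the following pairs, all of which are at distance greater than $g$:

- positions in two different codewords, or in two different bridges;
- a bridge position and a position in a nonadjacent codeword;
- a bridge position and a position in a head or tail outside its junction.

The only remaining pairs consist of a bridge position and an interior position of an adjacent codeword. We describe the repair for the codeword preceding the bridge. The repair for the following codeword is its mirror image.

*Step 6: Bounding the errors.* Regard $b$ as an $M\times M$ table, with rows indexed by the preceding codeword. Write $b_j$ for bridge bit $j$, and let $\beta_j(s)$ be its average over the members of $\mathcal J$ that begin with $s$. We also regard $\beta_j$ as a function of a codeword through its tail.

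Consider a row with right label $(s,a)$, where $a\le N\pi(s)-J$. By (6), the average of $b_j$ along this row is $\beta_j(s)+O(J/N)$. All but a fraction $O(J/N)$ of the rows are of this kind. By part 2 of Lemma 1, every interior $i$ therefore has
$$\mathbb E[X_iX_{m+j}]=\mathbb E_\nu[w_i\beta_j]+O(n^{-4}).$$
Whatever the order of the lists and the assignment of labels, the error in (8) for this pair is thus at most
$$\epsilon_{ij}=\big|\mathbb E_\nu[w_i\beta_j]-R(m+j-i)\big|+n^{-3}.$$

Let $\beta_j^*(s)$ be the mean of $X_{m+j}$ under $\mu$, given that the $L$ bits ending at position $m$ spell $s$. By the Markov property,
$$\mathbb E_\mu[w_i\beta_j^*]=p^2+K(m+j-i).$$
Part 2 of Lemma 1, applied to $\mathcal J$, gives $\|\beta_j-\beta_j^*\|_\infty=O(g^{-4})$. Since $\mathbb E_\pi[\beta_j]=q$, we also have $\mathbb E_\mu[\beta_j-\beta_j^*]=O(1/Q)$. Hence (F2) gives
$$\big|\mathbb E_\mu[w_i(\beta_j-\beta_j^*)]\big|\le Cg^{-4}\theta^{m-L-i}+C/Q.$$
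Moreover, $\sum_{L<t\le n}|p^2+K(t)-R(t)|=O(\theta^g+n/Q)$. Together with part 2 of Lemma 2, these estimates give $\sum_i\epsilon_{ij}=O(g^{-4}+\theta^g+n^{-2})$. As $g=O(\log n)$,
$$\sum_{i,j}\epsilon_{ij}=O(g^{-3}).\tag{9}$$

*Step 7: Ordering the junctions.* Call $j$ *usable* for $(s,s')$ if bridge position $j$ is free in some valid junction from $s$ to $s'$. By part 3 of Lemma 1, we can greedily choose $2\lfloor cJ/g\rfloor$ twins in $\mathcal J_{s,s'}$ for each usable $j$, with all the chosen twins disjoint. List the two members of each twin consecutively. For each $j$, put the member with bridge bit $0$ first in half of the twins, and second in the other half.

Now take two rows with right labels $(s,a)$ and $(s,a+1)$, where $a+1\le N\pi(s)-J$. Suppose $j$ is usable for some $(s,s')$. By (6), for a constant $c_1>0$, the entries of these rows differ exactly in bit $j$ in at least $2c_1M/g$ columns for each of the two orientations.

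*Step 8: Reserving codewords.* Fix an interior $i$ and a bridge position $j$. Positions $i$ and $m+j$ are far, so both are free in some valid word of length $n+L$. Its first $m$ bits determine a head and a tail $s$. Its last $L$ bits determine an $s'$ such that $j$ is usable for $(s,s')$.

Reserve $\lceil\epsilon_{ij}gM/c_1\rceil$ $i$-twins of $\mathcal C$ with this head and tail. Give the two members of each twin the same left label, and give them consecutive right labels as in Step 7. Call these *row twins*. The mirror-image repair reserves *column twins*, which have the same right label and consecutive left labels.

By (9), only $O(Mg^{-2})$ codewords are reserved in total. For large $g_0$, part 3 of Lemma 1 lets us choose all the twins disjointly.

The required labels can also be assigned. Regard each pair of labels as having $M/N^2$ slots. For each head and tail, there are at least $cM$ disjoint pairs of slots suitable for row twins, and likewise for column twins. Place the twins greedily, then fill the other slots arbitrarily. Finally, take $g_0$ large enough that at most $c_1M/g$ codewords are reserved.

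*Step 9: Exchanging bridges.* Let $w^0,w^1$ be a row twin reserved for $(i,j)$. Let $w'$ be an unreserved column in which their entries differ exactly in bit $j$. Exchange these two entries. This preserves validity, since the two rows have the same tail. The sum of $w_{i'}b_{j'}(w,\cdot)$ over the whole table changes by
$$(w^1_{i'}-w^0_{i'})\big(b_{j'}(w^0,w')-b_{j'}(w^1,w')\big).$$
This is $\pm1$ for $(i',j')=(i,j)$, and zero for every other pair.

Each twin offers at least $c_1M/g$ exchanges of each sign. Thus at least $\epsilon_{ij}M^2$ exchanges of each sign are available for $(i,j)$. Since $M^2R(m+j-i)$ is an integer, we can remove the error exactly. Do so for every $(i,j)$. Perform the mirror-image exchanges between column twins, using unreserved rows. The two families of exchanges involve disjoint cells.

*Step 10: Checking the other moments.* An exchange preserves the distribution of the junction. Exchanges between rows preserve every column sum, and exchanges between columns preserve every row sum. Hence neither family disturbs the moments repaired by the other. Pairs of bits that depend on disjoint sets of codewords remain independent.

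Only consecutive bridges remain to be checked. Define
$$\operatorname{row}_j(w)=\sum_{w'}b_j(w,w'),\qquad\operatorname{col}_j(w)=\sum_{w'}b_j(w',w).$$
The product of bit $j'$ of one bridge and bit $j$ of the next has mean
$$M^{-3}\sum_{w\in\mathcal C}\operatorname{col}_{j'}(w)\operatorname{row}_j(w).\tag{10}$$
On a row twin, the two values of $\operatorname{col}_{j'}$ are equal because the left labels agree, and no exchange alters them. The sum of the two values of $\operatorname{row}_j$ is also unaltered. So the contribution of the twin to (10) is unchanged. Column twins are symmetric, and unreserved codewords keep both of their sums.

Thus (8) holds, and every bit has mean $q$. The code is WSS, and (7) gives $r\le g^*\log\lambda+O(1)$. ∎

### C. General Solution for the A-LOCO and LOCO Constraints

For $\mathcal A_x$, the Perron eigenvalue $\lambda$ is the root greater than $1$ of $z^x(z-1)^2=1$. Let $\sigma$ be the largest modulus of the other roots.

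For $\mathcal S_x$, it is the root greater than $1$ of $z^x(z-1)=1$. Let $\sigma$ be the largest modulus of a root of $z^x(z-1)=-1$.

**Theorem 5.** *Fix $x\ge1$. For $\mathcal A_x$ and for $\mathcal S_x$, the minimum redundancy of a WSS bridged code of period $n$ is*
$$\kappa\log n+O(1),\qquad\kappa=\frac{\log\lambda}{2\log(\lambda/\sigma)}.$$
*If the bridging length stays bounded as $n\to\infty$, the rate of a WSS bridged code stays bounded away from capacity.*

*Proof.* We use the run-length approach of [7]–[9]. Under $\mu$, the runs are independent, and an allowed length $t$ has probability proportional to $\lambda^{-t}$. If the shortest allowed run of the bit $y$ has length $a_y$, its runs have generating function
$$G_y(D)=\frac{(\lambda-1)D^{a_y}}{\lambda-D}.$$
Here $(a_0,a_1)=(x+1,1)$ for $\mathcal A_x$, and $(a_0,a_1)=(x+1,x+1)$ for $\mathcal S_x$.

Put $V_i=X_i-X_{i-1}$ and $\omega=\mu(V_0=1)>0$. Conditioning on a transition at time $0$ and summing over the later transitions gives
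$$\sum_{k\ge1}\mathbb E_\mu[V_0V_k]D^k=\omega\,\frac{2G_0G_1-G_0-G_1}{1-G_0G_1}=\omega(\Psi-1),$$
where
$$\Psi=\frac{(1-G_0)(1-G_1)}{1-G_0G_1}.$$
Also, $\mathbb E_\mu[V_0V_k]=2K(k)-K(k-1)-K(k+1)$. Therefore
$$(2-D-D^{-1})\sum_{k\ge1}K(k)D^k=\omega(\Psi-1)+K(0)D-K(1).$$
By (F2), the series is analytic on the closed unit disc. Its finite poles are thus exactly the poles of $\Psi$, with the same orders.

Substituting $z=\lambda/D$, we obtain
$$\Psi=\frac{(z-\lambda)\big(z^x(z-1)-(\lambda-1)^{-1}\big)}{z^x(z-1)^2-1}\ \ \text{for }\mathcal A_x,\qquad\Psi=\frac{z^x(z-1)-1}{z^x(z-1)+1}\ \ \text{for }\mathcal S_x.$$
Both denominators have simple roots, since their critical points lie in $[0,1]$, where they do not vanish. For $\mathcal S_x$, there is no cancellation. For $\mathcal A_x$, the second factor of the numerator equals $(z-1)^{-1}-(\lambda-1)^{-1}$ at a root of the denominator. So only the root $z=\lambda$ cancels.

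For large $k$, it follows that $K(k)=\sum_z\alpha_z(z/\lambda)^k$, where the sum is over the uncancelled roots and every $\alpha_z\ne0$. Hence
$$T(g)=\Theta\big((\sigma/\lambda)^{2g}\big).$$
The upper bound is immediate. For the lower bound, invert the Vandermonde matrix that relates consecutive values of $K$ to the terms $\alpha_z(z/\lambda)^g$.

Thus $g^*(n)=\log n/(2\log(\lambda/\sigma))+O(1)$, and Theorem 4 gives the formula. Since $T(g)>0$ for every $g$, the last claim follows from (1). ∎

**Example 2.** For $\mathcal A_1=\{101\}$, the polynomial is $z^3-2z^2+z-1$. Its roots are $\lambda$ and a complex conjugate pair, and their product is $1$. Therefore $\sigma=\lambda^{-1/2}$, and the minimum redundancy is $\frac13\log n+O(1)$.

For $\mathcal S_1=\{010,101\}$, the roots of $z^2-z+1$ are $e^{\pm\mathrm i\pi/3}$. Therefore $\sigma=1$, and the minimum redundancy is $\frac12\log n+O(1)$.

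Table I lists further values, with decimals rounded to three places.

**Table I. Redundancy Coefficient for Various Constraints**

| Constraint | $\mathcal A_1$ | $\mathcal A_2$ | $\mathcal A_3$ | $\mathcal S_1$ | $\mathcal S_2$ | $\mathcal S_3$ |
|---|---|---|---|---|---|---|
| $\lambda$ | 1.755 | 1.618 | 1.529 | 1.618 | 1.466 | 1.380 |
| $\sigma$ | 0.755 | 1 | 1.103 | 1 | 1.151 | 1.184 |
| $\kappa$ | 1/3 | 1/2 | 0.651 | 1/2 | 0.791 | 1.049 |

## VI. Conclusion

We determined the cost of stationarity for streams of independent uniform codewords joined by deterministic bridges. Under the assumptions of Definition 1, bounded redundancy removes the lines away from DC and makes windows of any fixed length identically distributed. Wide-sense stationarity costs $g^*(n)\log\lambda+O(1)$ bits, which is logarithmic in $n$ for every LOCO and A-LOCO constraint. Strict stationarity cannot be reached at a positive rate when a pattern is forbidden.

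Our proofs do not supply efficient encoders, and we have not optimized the additive constants. The lower bounds do not cover bridges that carry additional data, or general finite-state encoders. Two natural next questions are whether an encoder as simple as lexicographic indexing can attain Theorem 5, and whether the same coefficient $\kappa$ suffices for moments of every fixed order.
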